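# Best-Buddies Similarity in High Dimensions – A Four-Fifths Law for Gaussian Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Best-Buddies Similarity (BBS) of two point sets is the fraction of points that form mutual nearest neighbor pairs. It has been analyzed on the line, where two samples of one density score 1/2, but it is applied to features with hundreds of channels. We determine its expectation for two samples of size $N$ from an arbitrary Gaussian distribution, in finite or infinite dimension, up to a factor $e^{O(\sqrt{\log N})}$. We then show that every Gaussian has at least $N^{4/5-o(1)}$ best-buddies pairs on average, and find the exact asymptotics of the worst case. For covariance spectra that decay as $k^{-\alpha}$, BBS decays as an explicit power of $N$, with a transition at $\alpha=1/2$.

## 1 Introduction

Keeping only mutual nearest neighbors is a common way to compare two sets of image features. Dekel *et al.* [1] and Oron *et al.* [2] turned the number of such pairs into a similarity measure for template matching. Their analysis models a patch as a Gaussian sample. It also shows that, in one dimension, the expected BBS converges to $\frac12-\frac14\chi^2$. Their experiments, however, use as many as 320 feature channels, and no template has enough points to fill such a space.

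This leads to a basic question: how many best buddies does a *correct* match have when the dimension is unrestricted? In high dimension, points near the mean become the nearest neighbors of many others [5], [6], and each of them can join only one pair. It is not clear how much of the score survives, or which covariance is the least favorable.

We answer this question for all Gaussian distributions. Let $B_N(\mu)$ be the expected BBS of two independent samples of size $N$ from $\mu$. We prove that

$$
\inf_{\mu\ \mathrm{Gaussian}}B_N(\mu)\sim\frac{3\,\Gamma(3/5)^2}{\sqrt5}\,(4\pi\log N)^{-2/5}\,N^{-1/5}.\tag{1}
$$

The infimum runs over all dimensions and all nonzero covariances. High-dimensional white noise is asymptotically the worst case.

The paper contains three results: (a) a formula for $\log B_N(\mu)$ in terms of the covariance spectrum, with an error that is uniform over all Gaussians (Theorem 1), (b) the sharp law (1) (Theorem 2), and (c) the decay exponent for power-law spectra (Theorem 3).

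## 2 Related Work

The limit theorem in [2] concerns fixed densities on an interval. The multi-dimensional lower estimate proposed there is a product over coordinates, so it decays exponentially with the dimension. The bound in (1) does not depend on the dimension.

Classical results on neighbor graphs let the sample size grow first. Schilling [3] computed mutual neighbor probabilities within one sample in this regime, along with their limits for large dimension. Henze and Penrose [4] obtained a functional of the same $\chi^2$ type for minimal spanning trees.

The opposite order of limits goes back to Newman, Rinott and Tversky [5], who used the central limit theorem to study points with many independent coordinates. The resulting concentration of neighbor relations on a few points is now called hubness [6]. Recently, Chen [7] analyzed counts in the nearest neighbor graph of an isotropic Gaussian sample whose dimension is proportional to $\log N$.

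The upper bound in (1) combines the approach of [5] with the bivariate normal tail asymptotics of Ledford and Tawn [8]. The new part of (1) is the matching lower bound for every covariance.

The mass of one ball with a random center has been studied by exponential tilting in source coding [9] and in Gaussian quantization [10]. We use this technique, together with the local limit refinement of Bahadur and Ranga Rao [11]. A best-buddies pair involves two dependent balls, each with its own tilting parameter. Our main step shows that a common parameter is optimal.

## 3 Best-Buddies Similarity for Gaussian Features

**General Definition:** Let $P$ and $Q$ be sets of $N$ points. A pair $(p,q)\in P\times Q$ is a Best-Buddies Pair (BBP) if $q$ is the point of $Q$ closest to $p$ and $p$ is the point of $P$ closest to $q$. The BBS is the number of BBPs divided by $N$.

**Gaussian Model:** Let $\mu$ be a Gaussian measure on $\mathbb R^d$ or on a separable Hilbert space, other than a point mass. Denote its positive covariance eigenvalues by $\lambda_k$, so that $\sum\lambda_k<\infty$. We describe two independent points $x,y$ by standardized coordinates $x_k,y_k\sim N(0,1)$. Their squared distance is $\sum\lambda_k(x_k-y_k)^2$, and ties have probability zero.

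Let $U$ be the mass of the ball centered at $x$ that passes through $y$. Define $U'$ by exchanging the two points. Conditioning on one pair, as in [2], gives

$$
B_N(\mu)=N\,E\big[(1-U)^{N-1}(1-U')^{N-1}\big].\tag{2}
$$

Throughout, $L=\log N$. The positive constants $c,C$ are absolute, except in Sec. 5.1, where they may depend on the given spectrum.

**Tilting One Point:** For $\theta>0$ put

$$
u_k=\theta\lambda_k,\qquad v_k=\frac{u_k}{1+u_k},\qquad V=\sum_kv_k^2,
$$

$$
Z_\theta(x,y)=\frac12\sum_k\big[\log(1+u_k)+v_kx_k^2-u_k(x_k-y_k)^2\big].
$$

We write $Z'_\theta=Z_\theta(y,x)$ and drop $\theta$ when it is clear. For fixed $x$, the measure $\nu_x=e^{Z(x,\cdot)}\mu$ is a probability measure. Under it, $y_k=v_kx_k+\sqrt{1-v_k}\,g_k$ with independent standard normals $g_k$, and

$$
Z=\mathrm{const}(x)-\frac12\sum_kv_k\big(g_k-\sqrt{1-v_k}\,x_k\big)^2.\tag{3}
$$

Since $Z(x,\cdot)$ decreases with the distance from $x$, Markov's inequality gives

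$$
U\le e^{-Z},\qquad U'\le e^{-Z'}.\tag{4}
$$

**Tilting a Pair:** In the coordinates $\xi_k=(x_k-y_k)/\sqrt2$ and $\eta_k=(x_k+y_k)/\sqrt2$,

$$
Z+Z'=\sum_k\Big[\log(1+u_k)+\frac{v_k}2\eta_k^2-\frac{4u_k-v_k}2\xi_k^2\Big],\qquad Z-Z'=\sum_kv_k\xi_k\eta_k.
$$

Hence, for $0\le s<1$, we have $\log Ee^{s(Z+Z')}=\Psi(s,\theta):=\sum_k\psi(s,u_k)$. Here, with $v=u/(1+u)$,

$$
\psi(s,u)=s\log(1+u)-\tfrac12\log\big[(1-sv)(1-sv+4su)\big].\tag{5}
$$

Let $\Pi_{s,\theta}$ be the law with density $e^{s(Z+Z')-\Psi}$ with respect to $\mu\otimes\mu$. By symmetry, $Z$ and $Z'$ both have mean $\frac12\partial_s\Psi$ under this law. The $\xi_k$ and $\eta_k$ remain independent centered normals, with variances $(1-sv_k+4su_k)^{-1}$ and $(1-sv_k)^{-1}$. In terms of their standardized versions $\hat\xi_k,\hat\eta_k$,

$$
Z+Z'-\partial_s\Psi=\sum_k\big[b_k(\hat\eta_k^2-1)-a_k(\hat\xi_k^2-1)\big],\qquad Z-Z'=\sum_kh_k\hat\xi_k\hat\eta_k.\tag{6}
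$$

Uniformly in $s\in[\frac25,\frac35]$ and $u_k>0$, the coefficients satisfy

$$
a_k=\tfrac32v_k+O(v_k^2),\qquad b_k=\tfrac12v_k+O(v_k^2),\qquad h_k=v_k+O(v_k^2).\tag{7}
$$

In particular, $Z$ and $Z'$ have variance at most $CV$ under $\Pi_{s,\theta}$.

## 4 Analysis

We first express $B_N$ through a saddle point of $\Psi$. We then refine the estimate for nearly white spectra to obtain (1).

### 4.1 Expected value of BBS

For $L>0$ define

$$
\Lambda(L)=\sup_{\theta>0}\ \min_{2/5\le s\le3/5}\big[(1-2s)L+\Psi(s,\theta)\big].\tag{8}
$$

This function is $\frac15$-Lipschitz in $L$. The range of $s$ is explained by the following property of $\psi$.

**Claim:** For every $u>0$,

$$
\partial_u\psi(\tfrac25,u)<0<\partial_u\psi(\tfrac35,u),\qquad\psi(\tfrac12,u)<0,\tag{9}
$$

$$
\psi(\tfrac25,u)\le-cv^2,\qquad v^3+\big|\partial_s\psi(\tfrac35,u)-\tfrac32v^2\big|\le C\psi(\tfrac35,u).\tag{10}
$$

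**Proof:** Clearing denominators in (5) gives

$$
\psi=(1+s)\log(1+u)-\tfrac12\log R,\qquad R=\big(1+(1-s)u\big)\big(1+(1+3s)u+4su^2\big).\tag{11}
$$

Differentiating,

$$
\partial_u\psi=\frac{su\,\big[(5s-3)+(12s-3s^2-5)u+2(1-s)(2s-1)u^2\big]}{(1+u)R}.
$$

At $s=\frac25$ all three coefficients in the bracket are negative. At $s=\frac35$ the bracket equals $\frac4{25}u(7+u)$. At $s=\frac12$ we have $R=(1+u)^3+u^2/4$. This proves (9).

As $u\to0$, we have $\psi=\frac12s(5s-3)u^2+O(u^3)$, $\ \psi(\frac35,u)\sim\frac{28}{125}u^3$ and $\partial_s\psi(\frac35,u)=\frac32u^2+O(u^3)$. As $u\to\infty$, we have $\psi=(s-\frac12)\log u+O(1)$ and $\partial_s\psi=\log u+O(1)$. These expansions give (10) near $0$ and near $\infty$. In between, it follows from (9) and continuity. ∎

**Lemma 1.** *We have $\Lambda(L)>-L/5$. The value (8) is attained at a pair $(s,\theta)$ with $\partial_s\Psi(s,\theta)=2L$ and $V\le CL$.*

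**Proof:** Let $J(\theta)$ be the inner minimum in (8). Since $\Psi$ is strictly convex in $s$, the minimizer $s(\theta)$ is unique. The envelope theorem then gives $J'(\theta)=\partial_\theta\Psi(s(\theta),\theta)$.

For small $\theta$ the minimizer is $\frac35$. There $J(\theta)=-L/5+\Psi(\frac35,\theta)$, which exceeds $-L/5$ and tends to $-L/5$ as $\theta\to0$. As $\theta\to\infty$, we have $J(\theta)\le L/5+\Psi(\frac25,\theta)\to-\infty$. So $J$ attains its maximum, and the maximum exceeds $-L/5$.

At a maximizer, $\partial_\theta\Psi=0$. By (9), $s(\theta)$ is then not an endpoint, so $\partial_s\Psi=2L$. Finally, (10) gives $-L/5<J(\theta)\le L/5-cV$. ∎

By (2), BBPs come from pairs with $U$ and $U'$ at most about $1/N$. Inequality (4) gives a sufficient condition for this. The next lemma shows that the condition is nearly necessary, provided $\theta$ may depend on the center.

**Lemma 2.** *There is an absolute $N_0$ such that the following holds for $N\ge N_0$. There is a set $\Theta$ of at most $CL^2$ positive numbers such that, for $x$ outside a set of measure at most $N^{-2}$,*

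$$
U\le4L/N\quad\Longrightarrow\quad Z_\theta(x,y)\ge L-6\sqrt L\ \text{ for some }\theta\in\Theta.
$$

The proof is in Appendix A. The two members of a pair may select different parameters from $\Theta$. Such an asymmetric choice is always dominated by the harmonic mean.

**Lemma 3.** *Let $\theta$ be the harmonic mean of $\theta_1,\theta_2>0$. Let $0<s<1$ and $s_i=s\theta/\theta_i$. Then $s_1+s_2=2s$ and*

$$
E\exp\big(s_1Z_{\theta_1}+s_2Z'_{\theta_2}\big)\le e^{\Psi(s,\theta)}.
$$

**Proof:** By independence and Fatou's lemma, it suffices to treat one coordinate, with eigenvalue $\lambda$. Put $t_i=1/(\theta_i\lambda)$, $\ t=(t_1+t_2)/2=1/u$ and $w=su$, so that $s_i=wt_i$. Let

$$
\beta_i=\frac{wt_i}{1+t_i},\qquad\beta=\frac{wt}{1+t}=sv<1.
$$

The expectation equals

$$
\exp\Big(\frac w2\sum_{i=1}^2t_i\log(1+1/t_i)\Big)(\det A)^{-1/2},\qquad A=\begin{pmatrix}1-\beta_1+2w&-2w\\-2w&1-\beta_2+2w\end{pmatrix},
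$$

provided $A$ is positive definite. The function $t\log(1+1/t)$ is concave, so the first factor is at most $(1+u)^s$.

For the determinant, put $\bar\beta=(\beta_1+\beta_2)/2$, $\ \delta=(\beta_1-\beta_2)/2$, $\ \tau=(t_1-t_2)/2$ and $D=(1+t_1)(1+t_2)$. Direct calculation gives

$$
\beta-\bar\beta=\frac{w\tau^2}{(1+t)D},\qquad\delta=\frac{w\tau}D.
$$

Since $D\ge1+t$, we have $\delta^2\le w(\beta-\bar\beta)$. Therefore

$$
\det A=(1-\bar\beta)^2-\delta^2+4w(1-\bar\beta)\ge(1-\beta)^2+4w(1-\beta)=(1-sv)(1-sv+4su).
$$

The trace of $A$ is positive too, so $A$ is positive definite. Comparing with (5) completes the proof. ∎

These three lemmas determine the expected BBS.

**Theorem 1.** *There are absolute constants $C,N_0$ such that, for every Gaussian $\mu$ and every $N\ge N_0$,*

$$
\big|\log B_N(\mu)-\Lambda(\log N)\big|\le C\sqrt{\log N}.
$$

**Proof:** For the upper bound, put $\ell=L-6\sqrt L$. For any $\theta_1,\theta_2$ with harmonic mean $\theta$, Markov's inequality and Lemma 3 give

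$$
\Pr\{Z_{\theta_1}\ge\ell,\ Z'_{\theta_2}\ge\ell\}\le\min_{2/5\le s\le3/5}e^{-2s\ell+\Psi(s,\theta)}\le e^{\Lambda(L)-L+12\sqrt L}.
$$

Pairs with $\max(U,U')>4L/N$ contribute at most $1/N$ to (2). For the other pairs, apply Lemma 2 at both points and sum over $\Theta\times\Theta$. This gives

$$
B_N\le3/N+CL^4e^{\Lambda(L)+12\sqrt L}.
$$

The first term is negligible because $\Lambda(L)>-L/5$.

For the lower bound, let $L_1=L+C_1\sqrt L$, and take the pair $(s,\theta)$ that Lemma 1 provides for $L_1$. Under $\Pi_{s,\theta}$, both $Z$ and $Z'$ have mean $L_1$ and variance at most $CL_1$. Choose the absolute constant $C_1$ large, and then $N_0$ large. By Chebyshev's inequality, the event

$$
L\le Z,\,Z'\le L+2C_1\sqrt L
$$

has $\Pi_{s,\theta}$-probability at least $\frac12$. On this event $U,U'\le1/N$ by (4), so the integrand in (2) is at least $e^{-2}$. Changing measure,

$$
B_N\ge\frac N{2e^2}\,e^{\Psi(s,\theta)-2s(L+2C_1\sqrt L)}\ge e^{\Lambda(L_1)-C\sqrt L}.
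$$

The Lipschitz property of $\Lambda$ completes the proof. ∎

### 4.2 BBS and the four-fifths law

Theorem 1 and Lemma 1 already show that every Gaussian has at least $N^{4/5}e^{-C\sqrt{\log N}}$ BBPs on average. We now identify the worst case precisely. We begin with the limit of many independent coordinates.

**Lemma 4.** *Let the points of $P$ and of $Q$ in $\mathbb R^d$ have i.i.d. coordinates with mean $0$, variance $1$ and finite fourth moments $m_P$ and $m_Q$, respectively. Suppose that $\rho=4/\sqrt{(m_P+3)(m_Q+3)}<1$. As $d\to\infty$, the expected BBS converges to a limit $w_N(\rho)$. As $N\to\infty$,*

$$
w_N(\rho)\sim\frac{\Gamma\big(1/(1+\rho)\big)^2}{\sqrt{1-\rho^2}}\,(4\pi L)^{-\rho/(1+\rho)}\,N^{-(1-\rho)/(1+\rho)}.
$$

The proof is in Appendix B. Gaussian coordinates have $\rho=\frac23$, which gives the right-hand side of (1).

The second ingredient covers every Gaussian that could compete with white noise. Intuitively, if $\Psi(\frac35,\theta)$ is small then (10) forces almost all of $V$ to come from small $v_k$. The pair $(Z,Z')$ is then nearly normal with correlation $\frac23$.

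**Lemma 5.** *Let $\mu$ and $\theta$ depend on $N$ in such a way that $\partial_s\Psi(\frac35,\theta)=2L$ and $\Psi(\frac35,\theta)=O(\sqrt L)$. Put $z=Z-L+\frac12\log(4\pi L)$, and define $z'$ from $Z'$ in the same way. Under $\Pi_{3/5,\theta}$, as $N\to\infty$:*

1. *The density of $(z,z')$ is $(1+o(1))\frac3{\sqrt5}(4\pi L)^{-1}$, uniformly on compact sets.*
2. *Outside an event of probability $o(1/L)$, we have $NU\le(1+o(1))e^{-z}$ and $NU'\le(1+o(1))e^{-z'}$, with a deterministic $o(1)$.*

The proof is in Appendix C.

**Theorem 2.** *Relation (1) holds as $N\to\infty$.*

**Proof:** Lemma 4 bounds the infimum above by $w_N(\frac23)$, which has the required asymptotics.

For the lower bound, take any sequence of Gaussians $\mu_N$. We may assume $B_N(\mu_N)\le N^{-1/5}$, since larger values exceed the right-hand side of (1).

Choose $\theta$ with $\partial_s\Psi(\frac35,\theta)=2L$. Such a $\theta$ exists by continuity: the derivative tends to $0$ as $\theta\to0$, and by convexity it is at least $\frac53\Psi(\frac35,\theta)$, which tends to $\infty$ with $\theta$. For this $\theta$, the minimum in (8) is attained at $s=\frac35$. Theorem 1 therefore gives

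$$
0<\Psi(\tfrac35,\theta)\le\Lambda(L)+L/5\le C\sqrt L,
$$

so Lemma 5 applies. Since $\Psi(\frac35,\theta)>0$,

$$
\frac{d(\mu_N\otimes\mu_N)}{d\Pi_{3/5,\theta}}\ge e^{-\frac35(Z+Z')}=N^{-6/5}(4\pi L)^{3/5}e^{-\frac35(z+z')}.
$$

Fix $M$ and restrict the expectation in (2) to $|z|,|z'|\le M$. Both parts of Lemma 5 together give

$$
B_N(\mu_N)\ge(1-o(1))\,\frac3{\sqrt5}\,(4\pi L)^{-2/5}N^{-1/5}\Big(\int_{-M}^Me^{-3z/5-e^{-z}}\,dz\Big)^2.
$$

The integral tends to $\Gamma(3/5)$ as $M\to\infty$. ∎

## 5 Results

We now evaluate the formula for power-law spectra, and then compare a correct match with an incorrect one.

### 5.1 Power-law spectra

Fix a positive sequence with $\lambda_k\sim k^{-\alpha}$, where $\alpha\ge0$. Multiplying the sequence by a constant does not change BBS. Let $\mu_N$ have eigenvalues $\lambda_1,\dots,\lambda_d$, where $d/\log N\to\infty$. When $\alpha>1$ we also allow $d=\infty$.

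**Theorem 3.** *We have $B_N(\mu_N)=N^{-\gamma(\alpha)+o(1)}$. If $\alpha\le\frac12$, then $\gamma(\alpha)=\frac15$. If $\alpha>\frac12$, then $\gamma(\alpha)=2s-1\in(0,\frac15)$, where $s$ is the unique solution in $(\frac12,\frac35)$ of*

$$
\zeta_1^{1/\alpha}+\zeta_2^{1/\alpha}+\zeta_3^{1/\alpha}=2(1+s),\tag{12}
$$

$$
\zeta_1=1-s,\qquad\zeta_{2,3}=\tfrac12\Big(1+3s\pm i\sqrt{(9s-1)(1-s)}\Big).
$$

*Principal branches are used. For $\alpha=1$, equation (12) is replaced by $\sum_j\zeta_j\log\zeta_j=0$.*

**Proof:** By Theorem 1 it suffices to find the limit of $\Lambda(L)/L$. Recall that the maximizing $\theta$ satisfies $V\le CL$.

Suppose first that $\alpha\le\frac12$. Take the maximizing $\theta$, fix $\varepsilon>0$ and put $n=\lceil\varepsilon L\rceil$. Then $u_n\to0$. Otherwise, along a subsequence, $v_k^2$ would be at least a fixed multiple of $n/k$ for $n\le k\le d$, and $V/L$ would be unbounded.

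Since $\psi(\frac35,u)=O(u^3)$, the terms with $k>n$ contribute $o(L)$ to $\Psi(\frac35,\theta)$. The remaining terms contribute at most $C\sum_{k\le n}\log(1+C(n/k)^\alpha)\le Cn$. As $\varepsilon$ is arbitrary,

$$
-L/5<\Lambda(L)\le-L/5+\Psi(\tfrac35,\theta)=-L/5+o(L).
$$

Now let $\alpha>\frac12$, and write $\theta=(mL)^\alpha$. Since $V\le CL$ and $d/L\to\infty$, the maximizing $m$ stays bounded. We have $|\psi(s,u)|\le C\log(1+u^2)$, and $\log(1+Ct^{-2\alpha})$ is integrable on $(0,\infty)$. Dominated convergence therefore gives

$$
\frac{\Psi(s,\theta)}L=\int_0^{d/L}\psi\big(s,\theta\lambda_{\lceil tL\rceil}\big)\,dt\ \longrightarrow\ mI(s),\qquad I(s)=\int_0^\infty\psi(s,t^{-\alpha})\,dt,
$$

uniformly for bounded $m$ and $s\in[\frac25,\frac35]$.

The function $I$ is convex, and $I(\frac12)<0<I(\frac35)$ by (9). So it has a unique zero $s_0$ in $(\frac12,\frac35)$, and $I'(s_0)>0$. For every $m$,

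$$
\min_s\,[1-2s+mI(s)]\le1-2s_0,
$$

with equality when $m=2/I'(s_0)$. Hence $\Lambda(L)/L\to1-2s_0$.

It remains to compute $I$. The polynomial in (11) factors as $R=\prod_j(1+\zeta_ju)$. Let $p=1/\alpha$. For $0<p<1$ and $\operatorname{Re}\zeta>0$, we have $\int_0^\infty\log(1+\zeta t^{-\alpha})\,dt=\pi\zeta^p/\sin\pi p$. Thus

$$
I(s)=\frac\pi{\sin\pi p}\Big(1+s-\frac12\sum_j\zeta_j^p\Big).
$$

The integral $I(s)=p\int_0^\infty\psi(s,u)u^{-p-1}du$ is analytic for $0<\operatorname{Re}p<2$, so the identity extends to that range. At $p=1$ its value is $\frac12\sum_j\zeta_j\log\zeta_j$. ∎

Numerically, $\gamma(1)\approx0.067$. Brownian motion in $L^2[0,1]$ has $\alpha=2$, and (12) becomes

$$
\sqrt{1-s}+\sqrt{1+3s+4\sqrt s}=2(1+s).
$$

The expected BBS of two samples of Brownian paths therefore tends to zero, with an algebraic exponent $\gamma(2)\approx0.021$.

### 5.2 Correct and incorrect matches

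In the one-dimensional limit of [2], BBS is largest when the two distributions agree. Lemma 4 shows that in high dimension this can fail by a power of $N$.

Let $P$ be standard Gaussian and let $d\to\infty$. A second Gaussian sample scores $N^{-1/5+o(1)}$. A uniform sample from $\{-1,1\}^d$ has the same mean and covariance, but gives $\rho=\sqrt{2/3}$. Its score is $N^{-(5-2\sqrt6)+o(1)}$, and $5-2\sqrt6\approx0.101$.

The same lemma shows that the Gaussian assumption in Theorem 2 cannot be dropped. Two samples whose coordinates have fourth moment $m>1$ have exponent $(m-1)/(m+7)$, which takes every value in $(0,1)$.

## 6 Conclusions

For Gaussian features, the expected BBS of a correct match is governed by one saddle point, computed from the covariance spectrum. The score may tend to zero, but no choice of dimension or covariance reduces the expected number of best buddies below order $N^{4/5}(\log N)^{-2/5}$.

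Our results concern expectations, and Theorem 2 is asymptotic. We do not know whether the white noise limit is the worst case for each fixed $N$. It is also natural to ask whether all log-concave distributions have at least $N^c$ best buddies on average, for an absolute $c>0$.

## Appendix A: Proof of Lemma 2

Let $K(\theta)$ be the mean of $Z_\theta$ under $\nu_x$. The description of $\nu_x$ in Sec. 3 gives

$$
K(\theta)=\frac12\sum_k\big[\log(1+u_k)-v_k+v_k^2x_k^2\big],
$$

$$
\operatorname{Var}_{\nu_x}Z_\theta=\theta K'(\theta)=\sum_k\big[\tfrac12v_k^2+v_k^2(1-v_k)x_k^2\big]\le2K(\theta).
$$

The inequality uses $\log(1+u)-v\ge v^2/2$.

The function $K$ increases from $0$ to $\infty$. Let $\theta$ be the largest number of the form $e^{j/L}$, $j\in\mathbb Z$, with $K(\theta)\le L-3\sqrt L$. Since $\theta K'\le2K$, we have $K(\theta)\ge L-3\sqrt L-2$.

By Chebyshev's inequality, $\nu_x\{|Z-K|\le2\sqrt L\}\ge\frac12$. The set $\{y:Z\ge K-2\sqrt L\}$ is a ball centered at $x$, and its $\mu$-mass is at least

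$$
\tfrac12e^{-K-2\sqrt L}\ge\frac{e^{\sqrt L}}{2N}>\frac{4L}N
$$

for large $N$. Any $y$ with $U\le4L/N$ lies in this ball, and so satisfies $Z\ge L-6\sqrt L$.

It remains to count the possible values of $\theta$. From $K\le L$ we get $V\le4L$ and $1+u_k\le e^{2L+1}$. Hence $\sum u_k^2\le4Le^{4L+2}$.

In the other direction, Markov's inequality gives $\sum\lambda_k^2x_k^2\le N^2\sum\lambda_k^2$ outside a set of measure at most $N^{-2}$. For such $x$,

$$
1\le K\le\tfrac12\sum u_k^2(1+x_k^2)\le N^2\sum u_k^2.
$$

Since $\sum u_k^2=\theta^2\sum\lambda_k^2$, the number $\log\theta$ lies in an interval of length $CL$ that does not depend on $x$. This interval contains at most $CL^2$ grid points. ∎

## Appendix B: Proof of Lemma 4

Write $(X-Y)^2-2=(X^2-1)+(Y^2-1)-2XY$ in each coordinate. By the multivariate central limit theorem, the array $(|p_i-q_j|^2-2d)/\sqrt d$ converges in law to $A_i+A'_j+G_{ij}$. These variables are independent centered normals, with variances $m_P-1$, $\ m_Q-1$ and $4$. The limit has no ties, so the expected BBS converges.

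Condition on $A_1,A'_1,G_{11}$. The events that entry $(1,1)$ is smallest in its row and smallest in its column become independent. Thus

$$
w_N(\rho)=N\,E\big[(1-\Phi(g))^{N-1}(1-\Phi(g'))^{N-1}\big],
$$

where $\Phi$ is the normal CDF and $g,g'$ are standard normals with correlation $\rho$.

Put $r=\rho/(1+\rho)$. The density of $(\Phi(g),\Phi(g'))$ is

$$
\frac1{\sqrt{1-\rho^2}}\exp\Big(\frac r2(g^2+g'^2)-\frac{\rho(g-g')^2}{2(1-\rho^2)}\Big).
$$

Substitute $\Phi(g)=a/N$ and $\Phi(g')=b/N$. For fixed $a,b$, Mills' ratio gives $e^{g^2/2}\sim N/(a\sqrt{4\pi L})$ and $g-g'\to0$. It also gives $e^{g^2/2}\le CN/(a\sqrt L)$ for all $a\le\sqrt N$. The region $\max(a,b)>\sqrt N$ contributes at most $Ne^{-\sqrt N/2}$. By dominated convergence,

$$
w_N(\rho)\sim\frac{N^{2r-1}(4\pi L)^{-r}}{\sqrt{1-\rho^2}}\Big(\int_0^\infty a^{-r}e^{-a}\,da\Big)^2,
$$

which is the stated formula. ∎

## Appendix C: Proof of Lemma 5

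Summing the second inequality of (10) over $k$ and using the hypotheses,

$$
V=\tfrac43L+O(\sqrt L),\qquad\sum_kv_k^3=O(\sqrt L).\tag{13}
$$

We will also use the inequality $1+v^2t\ge(1+t)^{v^2}$, valid for $0\le v\le1$ and $t\ge0$.

**Part 1:** By (6), (7) and (13), the centered sums $Z+Z'-2L$ and $Z-Z'$ are uncorrelated. Their variances are $5V+O(\sqrt L)$ and $V+O(\sqrt L)$, and the third absolute moments of their terms sum to $O(\sqrt L)$. Lyapunov's theorem shows that $(Z-L,Z'-L)/\sqrt L$ converges to a centered normal law with variances $2$ and correlation $\frac23$.

To obtain convergence of densities, let $\varphi(t_1,t_2)$ be the joint characteristic function of the two sums in (6). Then

$$
|\varphi(t)|=\prod_k\det(I+4M_k^2)^{-1/4},\qquad M_k=\begin{pmatrix}-a_kt_1&h_kt_2/2\\h_kt_2/2&b_kt_1\end{pmatrix}.
$$

When $u_k\le1$, both $a_k$ and $h_k$ are at least $cv_k$. For these $k$,

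$$
\det(I+4M_k^2)\ge1+4\operatorname{tr}M_k^2\ge1+cv_k^2|t|^2.
$$

By (13), the sum of $v_k^2$ over these $k$ is at least $L$ for large $N$. Hence $|\varphi(t)|\le(1+c|t|^2)^{-L/4}$.

For $t=\tau/\sqrt L$ and $L\ge8$, this is at most $(1+c|\tau|^2/8)^{-2}$, which is integrable on $\mathbb R^2$. Fourier inversion now gives uniform convergence of the rescaled densities. The limiting density at the origin is $3/(4\pi\sqrt5)$. The shift $\frac12\log(4\pi L)$ is $o(\sqrt L)$, so Part 1 follows.

**Part 2:** Put $W=\sum_kv_k^2(1-v_k)x_k^2$. Under $\Pi_{3/5,\theta}$, the $x_k$ are independent centered normals with variances $1+O(v_k)$. By (13), $W$ has mean $V+O(\sqrt L)$ and variance $O(\sqrt L)$. Chebyshev's inequality gives $W\ge V-L^{7/8}$ outside an event of probability $O(L^{-5/4})$.

Fix such an $x$. By (3), the characteristic function of $Z$ under $\nu_x$ has modulus

$$
\prod_k(1+v_k^2t^2)^{-1/4}\exp\Big(-\frac{t^2v_k^2(1-v_k)x_k^2}{2(1+v_k^2t^2)}\Big)\le(1+t^2)^{-V/4}\exp\Big(-\frac{t^2(V-L^{7/8})}{2(1+t^2)}\Big).
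$$

For $t=\tau/\sqrt L$, the right-hand side tends to $e^{-\tau^2}$ and is dominated as in Part 1. By Fourier inversion, the density $f_x$ of $Z$ under $\nu_x$ satisfies $\sup f_x\le(1+o(1))(4\pi L)^{-1/2}$. Consequently,

$$
U=\int_{Z(x,y)}^\infty e^{-t}f_x(t)\,dt\le(1+o(1))\frac{e^{-Z(x,y)}}{\sqrt{4\pi L}}=(1+o(1))\frac{e^{-z}}N.
$$

The same argument applies to $U'$. ∎
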